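\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Fc}{F_{\mathrm{code}}}
\newcommand{\tFc}{\tilde F_{\mathrm{code}}}

\title{Perception of categories: from reaction times\\ back to coding efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experiments on categorical perception measure three curves along a stimulus
continuum: discrimination, identification probability and mean reaction time.
The formulas that link them assume a particular decision rule. Here the rule is
unknown. We assume that the decision stage receives a one-dimensional Brownian
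signal, of which only the drift depends on the stimulus, that it reads this
signal for a bounded time, and that it treats strong signals of opposite signs
differently. We prove an all-or-none law. Either the identification and mean
reaction time curves, known exactly on an interval, determine the Fisher
information of the signal up to a constant factor, whatever the decision
mechanism, or they are compatible with a dense set of Fisher information
profiles. We characterize the second case, and show that accumulation to bound
falls in the first, even with leak, lapses or trial-to-trial variability. For a
diffusion between two unknown Lipschitz bounds with a finite horizon, the two
curves determine the absolute Fisher information, both bounds and the mean
non-decision time. Given the Fisher information, mean reaction times alone
determine the bounds. These uniqueness results need exact data. For symmetric
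non-increasing bounds we add sharp inequalities that need a single stimulus: at
the category boundary, the identification slope and the mean decision time fix
the Fisher information within a factor $\pi/2$.
\end{abstract}

\section{Introduction}

Near the boundary between two phonemes, identification changes abruptly and
discrimination is at its best \citep{Liberman1957}. Responses are also slowest
there \citep{Pisoni1974}. \citet{BGN2012} gave a joint account of these facts.
In their model, discrimination reflects the Fisher information $\Fc(x)$ of a
neural code, and identification results from a diffusion between two constant
bounds. They obtained a formula for the mean reaction time in terms of $\Fc$.
They also stressed that a sharp identification curve may come either from an
adapted code or from a trained decoder working on an unadapted one, as in
second-language learners. Can reaction times tell these two origins apart? And
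is the link between reaction times and discrimination a property of the code,
or a by-product of the chosen decision rule?

For constant bounds, drift and bound follow in closed form from choice
probabilities and moments of the reaction time
\citep{Palmer2005,Wagenmakers2007}; see \citet{Weiss1956} for an early
uniqueness theorem. However, optimal bounds move with time when difficulty
varies across trials \citep{Drugowitsch2012}, as it does along a continuum, and
the bounds that subjects use are debated \citep{Hawkins2015}. The closest result
to ours is due to \citet{FNSS2020}. They identify the drift and an arbitrary
symmetric bound from the whole joint distribution of choices and decision times.
They also note that, for a single stimulus, the choice probability and the mean
time can always be matched by a constant bound. With unrestricted variability,
accumulator models can even match any data \citep{Jones2014}. One might thus
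expect two mean curves to say little about the code once the decision rule is
left free. We show that, under the assumptions of Section~\ref{sec:model}, they
often determine it. Section~\ref{sec:results} makes two points.

\medskip\noindent
$\bullet$ First point: unknown mechanism. The decision stage may be any
randomized procedure that reads a one-dimensional Brownian signal for a bounded
time and distinguishes strong signals of opposite signs. The plot of mean
reaction time against identification probability is the latency--probability
curve of \citet{Audley1965}. We prove that this curve leaves only two
possibilities: the data determine the shape of $\Fc$ exactly, or a dense set of
shapes fits them exactly (Theorem~\ref{th:main}). Data produced by an accumulator
are of the first kind. The proof carries the curve into the complex domain and
uses the factorization of entire functions \citep{Polya1926,Eremenko1996}.

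\medskip\noindent
$\bullet$ Second point: diffusion to bound. For two unknown, possibly asymmetric
Lipschitz bounds with a finite horizon, $\Fc$ and the mean reaction times
determine the bounds (Theorem~\ref{th:asn}). Whether a sequential plan is
determined by its mean duration is a question that goes back to Linnik's school
\citep[ch.~12]{KLR1973}. Together, the two theorems recover the entire model from
the identification task (Theorem~\ref{th:full}). Finally, for symmetric
non-increasing bounds, we give the best possible estimate of the discriminability
from a single stimulus (Theorem~\ref{th:bracket}).

\medskip
Section~\ref{sec:discussion} discusses the consequences and limits of these
results. Two technical estimates are proved in the appendices.

\section{Model}
\label{sec:model}

\subsection{Coding stage: one stream of evidence}

The stimulus $x$ ranges over a compact interval $X$ of positive length. The
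decision stage receives the signal
\begin{equation}
Y_t=\theta(x)\,t+B_t ,
\label{eq:signal}
\end{equation}
where $B$ is a standard Brownian motion. The \emph{scale} $\theta$ is an unknown
$C^1$ function with $\theta'>0$. The Fisher information about $x$ per unit time
is
\[
\Fc(x)=\theta'(x)^2 .
\]
An ideal observer of this signal discriminates $x$ from $x+\delta x$ in time $t$
with $d'\simeq|\delta x|\sqrt{t\,\Fc(x)}$ \citep{Seung1993}.

For example, take $N$ Poisson cells in two equal pools, with rates
$f_0(1+w_i\theta(x))$ and weights $w_i=\pm(Nf_0)^{-1/2}$. The weighted spike
count has mean $\theta(x)t$ and variance $t$. As $N\to\infty$ it tends to
(\ref{eq:signal}), and the Fisher information rate of the population tends to
$\theta'^2$. The read-out is then efficient, as in \citet{BGN2012}. Unlike these
authors, we require its variance to be independent of the stimulus.

We write $\Prob_\theta$ and $\E_\theta$ for a signal of drift $\theta\in\R$,
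$p_t$ for the centered Gaussian density of variance $t$, and $\Phi$ for the
standard normal distribution function. The letters $c$ and $C$ denote positive
constants that may change from line to line.

\subsection{Decision stage}

\subsubsection{General mechanisms}

A \emph{mechanism} has a horizon $t^*<\infty$. It produces a response
$D\in\{1,2\}$ and a reaction time $R>0$, both measurable functions of
$(Y_t)_{t\le t^*}$ and of an internal noise. This noise is independent of the
signal and of the stimulus. Set
\[
\Psi(\theta)=\Prob_\theta(D=2),\qquad \cR(\theta)=\E_\theta R,\qquad
\Gamma=(\Psi,\cR).
\]
We make two assumptions: $\E[R\mid Y]$ is bounded, and the limits
$\Psi(-\infty)$ and $\Psi(+\infty)$ exist and differ. The horizon is unknown and
may vary between mechanisms. It can be a deadline, or just the duration of the
stimulus.

An \emph{observer} is a scale together with a mechanism. Its \emph{data} are the
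identification curve and the mean reaction time curve,
\[
\psi(x)=\Psi(\theta(x)),\qquad \tau(x)=\cR(\theta(x)),\qquad x\in X .
\]
We assume throughout that $\psi'>0$ on $X$.

The density of $\Prob_\theta$ with respect to $\Prob_0$ on $[0,t^*]$ is
$\exp(\theta Y_{t^*}-\theta^2t^*/2)$. Hence $0<\Psi<1$, and $\Gamma$ extends to
an entire map $\C\to\C^2$ with
\begin{equation}
|\Gamma(\xi+i\eta)|\le C e^{t^*\eta^2/2}.
\label{eq:growth}
\end{equation}

\subsubsection{Accumulators and diffusion to bound}

An \emph{accumulator} follows the variable $Y_t+A_t$. Here $A$ is a continuous
process built from the past signal and the internal noise, with
$|A_t|\le z_0+Kt$ up to the decision, for constants $z_0,K\ge0$. It may describe
a leak, an attractor force, a random starting point or a bounded random drift.
The bounds $a,b$ are continuous on $[0,t^*]$, with $a<b$ on $[0,t^*)$,
$a(0)<-z_0$ and $b(0)>z_0$. The decision time $T$ is the first time at which a
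bound is reached, or $t^*$ if none is. The response is 2 at the upper bound, 1
at the lower bound, and arbitrary at the horizon. The reaction time is $T$ plus
an independent non-decision time of finite mean $\tau_{nd}$.

A \emph{diffusion to bound} is an accumulator with $A=0$ whose bounds are locally
Lipschitz on $[0,t^*)$. At the horizon it answers 2 if $Y_{t^*}>\kappa$, for a
criterion $\kappa\in[a(t^*),b(t^*)]$. Its response is a non-decreasing function
of the path. So $\Psi$ is the Gaussian smoothing of a non-constant
non-decreasing function, and $\psi'>0$ holds automatically.

Adding $\beta$ to the scale, $\beta t$ to both bounds and $\beta t^*$ to $\kappa$
changes neither behavior nor $\Fc$. We call this operation a \emph{tilt}.

\section{Results}
\label{sec:results}

We first determine what the data reveal when the mechanism is unknown. We then
turn to diffusions to bound, for which the remaining constant factor and the
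mechanism itself can be recovered.

\subsection{Unknown mechanism: an all-or-none law}

\subsubsection{The two kinds of data}

An entire map is \emph{real} if it is real on $\R$. Write
$M_f(r)=\max_{|z|\le r}|f(z)|$, and call $f$ \emph{slow} if
$\ln M_f(r)\le C(\ln r)^2$ for large $r$. Polynomials are slow. The data are
\emph{exceptional} if
\begin{equation}
(\psi(x),\tau(x))=G(w(x)),\qquad x\in X,
\label{eq:exc}
\end{equation}
for a slow real entire map $G:\C\to\C^2$ and a real function $w\in C^1(X)$. For
instance, the data are exceptional when $\tau$ is constant, or is a polynomial
in $\psi$.

\begin{theorem}
\label{th:main}
Consider an observer with data $(\psi,\tau)$ and Fisher information $\Fc$.
\begin{enumerate}
\item[(a)] If the data are not exceptional, every observer with the same data
has scale $\tilde\theta=\alpha\theta+\beta$, for constants $\alpha>0$ and
$\beta$. Thus $\tFc=\alpha^2\Fc$.
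\item[(b)] If the data are exceptional, then for every continuous $\varphi>0$ on
$X$ and every $\varepsilon>0$, some observer with the same data satisfies
$|\tFc/(\alpha^2\varphi)-1|\le\varepsilon$ on $X$, for a constant $\alpha>0$.
\item[(c)] The data are not exceptional if $\cR(+\infty)$ exists and, for every
integer $k$,
\begin{equation}
\Psi(\theta)-\Psi(+\infty)=O\big(|\cR(\theta)-\cR(+\infty)|^k\big)
\quad\text{as }\theta\to+\infty .
\label{eq:graded}
\end{equation}
\end{enumerate}
\end{theorem}

Condition (\ref{eq:graded}) says that accuracy saturates much sooner than speed.
It is needed for only one mechanism that produces the data, and the competing
mechanisms remain arbitrary. The factor $\alpha$ cannot be removed, since an
observer with a uniformly better code can add noise to it.

We use two classical facts about a non-constant entire function $g$. The first
is the Phragm\'en--Lindel\"of theorem \citep[\S1.4]{Boas1954}: for all large $r$,
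\begin{equation}
\ln M_g(r)\ge
\begin{cases}
c\,r & \text{if $g$ is bounded on $\R$,}\\
c\sqrt r & \text{if $g$ is bounded on a half-line.}
\end{cases}
\label{eq:PL}
\end{equation}
The second is the inequality of \citet{Polya1926}: for entire $f$ and all
large~$r$,
\begin{equation}
M_{f\circ g}(r)\ge M_f\big(c\,M_g(r/2)\big).
\label{eq:polya}
\end{equation}

\subsubsection{Rigidity of the scale}

\noindent\textit{A common parametrization.}
The first step is to show that all explanations of the same data factor through
one entire curve. The construction is close to the greatest common right factor
of \citet{Eremenko1996}.

\begin{lemma}
\label{lem:common}
Given an observer, there are real entire maps $G:\C\to\C^2$ and $g:\C\to\C$ with
$\Gamma=G\circ g$ and the following property. Let $\tilde\Gamma:\C\to\C^2$ be
entire and $\tilde\theta\in C^1(X)$ be real, with
$\tilde\Gamma\circ\tilde\theta=(\psi,\tau)$. Then
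$\tilde\Gamma=G\circ\tilde g$ for a non-constant real entire function
$\tilde g$, and $\tilde g\circ\tilde\theta=g\circ\theta$ on $X$.
\end{lemma}

\begin{proof}
A \emph{branch} is an injective holomorphic germ $(\C,0)\to\C^2$ with
non-constant first coordinate, taken up to a holomorphic change of parameter.
Moving the base point along a representative defines charts. With these charts,
each connected component of the set of branches is a Riemann surface, and the
map $H$ that sends a branch to its center is holomorphic. This is the analytic
form of \citet[\S\S2--3]{Weyl1964}, with the poles removed.

Near each $z\in\C$, the map $\Gamma$ factors holomorphically through a unique
branch $h(z)$. Indeed, in a suitable local coordinate $u$ one has
$\Psi=\Psi(z)+u^n$ and $\cR=\sum_j c_ju^j$. The branch is obtained by taking
$u^m$ as parameter, where $m$ is the greatest common divisor of $n$ and of the
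$j$ with $c_j\neq0$. So $h$ is a non-constant holomorphic map from $\C$ into one
component $S$, and $\Gamma=H\circ h$.

By the uniformization theorem, the universal cover of $S$ is the sphere, the
disc or the plane. It is not the sphere, since $H$ is not constant. It is not
the disc, since $h$ would lift to a bounded non-constant entire function. Let
then $\pi:\C\to S$ be the covering map, $g$ a lift of $h$, and $G=H\circ\pi$.

Fix $x_0$ interior to $X$ and put $\theta_0=\theta(x_0)$. Complex conjugation of
branches is an antiholomorphic involution $J$, and $h(\bar z)=Jh(z)$. Thus $J$
preserves $S$ and fixes $h(\theta_0)$. Its lift fixing $g(\theta_0)$ is an
antiholomorphic involution of $\C$, hence the reflection in a line. After an
affine change of coordinate this line is $\R$. Then $G$ is real, and so is $g$,
by uniqueness of lifts.

Now take $(\tilde\Gamma,\tilde\theta)$ as in the statement, and put
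$\tilde\theta_0=\tilde\theta(x_0)$. Since $\psi'(x_0)>0$, the branches of
$\Gamma$ at $\theta_0$ and of $\tilde\Gamma$ at $\tilde\theta_0$ are graphs of
holomorphic functions of the first coordinate. These functions agree on a real
interval, so the two branches coincide. Hence $\tilde\Gamma$ also factors
through $S$, and lifting gives $\tilde\Gamma=G\circ\tilde g$ with
$\tilde g(\tilde\theta_0)=g(\theta_0)$.

Finally, $G_1\circ\tilde g\circ\tilde\theta=\psi=G_1\circ g\circ\theta$, and
$G_1'\ne0$ on $g(\theta(X))$ because $\psi'>0$. The set on which
$\tilde g\circ\tilde\theta=g\circ\theta$ is therefore open and closed in $X$, and
it contains $x_0$. So it equals $X$. In particular $\tilde g$ is real on an
interval, hence on $\R$.
\end{proof}

\noindent\textit{Growth leaves two options.}
The finite horizon enters through the bound (\ref{eq:growth}).

\begin{lemma}
\label{lem:two}
Suppose that the map $\Gamma$ of a mechanism equals $G\circ g$, with $G$ and $g$
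real entire. Then either $G$ is slow and $g$ is bounded on $\R$, or $G$ is not
slow and $g$ is affine.
\end{lemma}

\begin{proof}
Neither $g$ nor $G_1$ is constant. By (\ref{eq:growth}) and (\ref{eq:polya}),
for $j=1,2$ and large $r$,
\begin{equation}
\ln M_{G_j}\big(c\,M_g(r/2)\big)\le Cr^2 .
\label{eq:comp}
\end{equation}
If $g$ is bounded on $\R$, then $M_g(r)\ge e^{cr}$ by (\ref{eq:PL}), and
(\ref{eq:comp}) says that $G$ is slow.

Otherwise $g(\R)$ contains a half-line, on which $0\le G_1\le1$. By
(\ref{eq:PL}), $\ln M_{G_1}(r)\ge c\sqrt r$, so $G$ is not slow. Then
(\ref{eq:comp}) gives $M_g(r)\le Cr^4$, so $g$ is a polynomial. Its degree is
odd, since an even degree would give $\Psi(-\infty)=\Psi(+\infty)$. Hence
$g(\R)=\R$, and $G_1$ is bounded on the whole line. Using (\ref{eq:PL}) and
(\ref{eq:comp}) once more, we get $M_g(r)\le Cr^2$. The degree is odd and at
most two, so it is one.
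\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Take $G,g$ from Lemma~\ref{lem:common}, and let $\tilde g$ correspond to the
second observer. The map $G$ is not slow, for otherwise (\ref{eq:exc}) would hold
with $w=g\circ\theta$. By Lemma~\ref{lem:two}, both $g$ and $\tilde g$ are
affine. The identity $\tilde g\circ\tilde\theta=g\circ\theta$ gives
$\tilde\theta=\alpha\theta+\beta$. Both scales increase, so $\alpha>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(c)]
Suppose that (\ref{eq:exc}) holds with a slow map $G^\flat$.
Lemma~\ref{lem:common} gives $G^\flat=G\circ\tilde g$ with $\tilde g$
non-constant. Since $M_{\tilde g}(r)\ge cr$, inequality (\ref{eq:polya}) shows
that $G$ is slow. By Lemma~\ref{lem:two}, $g$ is bounded on $\R$.

The cluster values of $g$ at $+\infty$ form an interval on which
$G_1=\Psi(+\infty)$. This interval is thus a single point $w_+$. Let $m$ be the
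order of the zero of $G_1-G_1(w_+)$ at $w_+$. For large $\theta$,
\[
|\Psi(\theta)-\Psi(+\infty)|\ge c\,|g(\theta)-w_+|^m,\qquad
|\cR(\theta)-\cR(+\infty)|\le C\,|g(\theta)-w_+| .
\]
Since $g(\theta)\neq w_+$ for arbitrarily large $\theta$, this contradicts
(\ref{eq:graded}) with $k=m+1$.
\end{proof}

\subsubsection{Exceptional data: building the competing observers}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Let $G,w$ be as in (\ref{eq:exc}). Since $\psi'>0$, we may assume $w'>0$, after
a change of sign. Choose a compact interval $W$, with $w(X)$ in its interior, on
which $G_1'>0$, $0<G_1<1$ and $G_2>0$.

\emph{The scale.} Let $\vartheta$ be a primitive of $\sqrt\varphi$. Extend
$w\circ\vartheta^{-1}$ to a non-decreasing $C^1$ function $\chi:\R\to W$ whose
derivative has compact support. Let $\chi_n$ be its convolution with the
Fej\'er kernel $(1-\cos ny)/(\pi ny^2)$. Then $\chi_n$ maps $\R$ into $W$ and
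has a positive derivative. It is entire, with
$|\chi_n(\xi+i\eta)|\le Ce^{n|\eta|}$. Moreover $\chi_n\to\chi$ and
$\chi_n'\to\chi'$ uniformly on $\R$. Since $\chi'>0$ near $\vartheta(X)$, the
functions $\vartheta_n=\chi_n^{-1}\circ w$ are defined for large $n$ and tend to
$\vartheta$ in $C^1(X)$.

Fix $n$ with $|\vartheta_n'^2/\varphi-1|\le\varepsilon$, and set
$\Lambda=G\circ\chi_n$. Then $\Lambda\circ\vartheta_n=(\psi,\tau)$. Because $G$
is slow,
\[
|\Lambda(\xi+i\eta)|\le Ce^{C\eta^2}.
\]
By Cauchy's estimate, $\Lambda'$ satisfies a bound of the same form.

\emph{The mechanism.} Let $Z,Z'$ be independent standard Gaussian variables. For
large $s$ and real $y$, define
\[
(u(y),v(y))=\E\,\Lambda\big(y+iZ/\sqrt s\big).
\]
These functions are real, by the symmetry of $Z$. By the bound on $\Lambda'$,
they tend to $\Lambda$ uniformly on $\R$ as $s\to\infty$. Fix $s$ so large that
$0\le u\le1$ and $v_0\le v\le C$, for some $v_0>0$. The law of $Z'+iZ$ is
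rotation invariant, so the mean value property gives
\begin{equation}
\E\,(u,v)\big(y+Z'/\sqrt s\big)=\Lambda(y).
\label{eq:mean}
\end{equation}
Take $t^*=v_0$, $\alpha=\sqrt{s/t^*}$ and the scale
$\tilde\theta=\alpha\vartheta_n$. The mechanism computes
$\hat y=Y_{t^*}/(\alpha t^*)$, waits until time $v(\hat y)\ge t^*$, and answers 2
with probability $u(\hat y)$. Under the drift $\theta$, the variable $\hat y$ is
Gaussian with mean $\theta/\alpha$ and variance $1/s$. By (\ref{eq:mean}),
$\tilde\Gamma(\theta)=\Lambda(\theta/\alpha)$. Its first coordinate increases
strictly, so its limits differ. This observer has the required data, and
$\tFc=\alpha^2\vartheta_n'^2$.
\end{proof}

\subsubsection{Application to accumulators}

\begin{corollary}
\label{cor:acc}
Suppose that the data are produced by an accumulator, possibly with Gaussian
trial-to-trial variability of the drift and with a probability less than one of
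stimulus-independent guessing. Then all observers with these data, whatever their
mechanisms, have the same $\Fc$ up to a constant factor.
\end{corollary}

\begin{proof}
We check (\ref{eq:graded}). There are constants $c,C,K'$ such that $|Y_t|\le C$
for $t\le T$, $Y_T\le-c+K'T$ at the lower bound, and $Y_T\ge c-K'T$ at the upper
bound. If the upper bound is not the one reached, then either $Y$ meets the line
$-c+K't$, or $Y_{t^*}\le C$. Both events have exponentially small probability as
$\theta\to+\infty$. Hence $1-\Psi(\theta)\le Ce^{-c\theta}$ for all real
$\theta$. Symmetrically, $\Psi(-\infty)=0$.

Wald's identity $\theta\,\E_\theta T=\E_\theta Y_T$ gives
$\E_\theta T\le C/\theta$ for $\theta>0$. It follows that
$\E_\theta Y_T\ge c-o(1)$, and so $\E_\theta T\ge c/\theta$ for large $\theta$.
This proves (\ref{eq:graded}). Gaussian drift variability convolves $\Psi$ and
$\cR$ with a Gaussian density, which preserves these estimates. Guessing
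multiplies both differences in (\ref{eq:graded}) by a positive constant.
\end{proof}

\subsection{Diffusion to bound}

\subsubsection{Mean reaction times determine the bounds}

\begin{theorem}
\label{th:asn}
Let two observers use diffusions to bound, and have the same $\Fc$ and the same
$\tau$ on $X$. Then they have the same mean non-decision time, the same horizon
and, up to a tilt, the same bounds. If the bounds meet at the horizon, the two
identification curves are also equal.
\end{theorem}

\begin{proof}
After a tilt, the two scales are equal. Then $\cR=\tilde\cR$ on an interval,
hence everywhere. Wald's identity and bounded convergence give
\begin{equation}
\theta\,\big(\cR(\theta)-\tau_{nd}\big)=\E_\theta Y_T\ \longrightarrow\
\begin{cases} b(0),&\theta\to+\infty,\\ a(0),&\theta\to-\infty.\end{cases}
\label{eq:wald}
\end{equation}
So the observers share $\tau_{nd}$, $a(0)$, $b(0)$ and the function
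$\theta\mapsto\E_\theta Y_T$.

\emph{Two null measures.} Let $\sigma(ds,dz)$ be the law of $(T,Y_T)$ under
$\Prob_0$, minus that of $(\tilde T,Y_{\tilde T})$. It has compact support, on
which $|z|\le C$. For both $\rho=\sigma$ and $\rho=z\,\sigma$, we have
\[
\int e^{\theta z-\theta^2s/2}\,d\rho=0 .
\]
For real $\theta$, this expresses the equality of the total masses and of the
means of $Y_T$ under $\Prob_\theta$. It extends to all $\theta\in\C$ by
analyticity.

\emph{Localization in time.} Fix $t>0$ before both horizons, and let
$V(y)=\int_{s<t}p_{t-s}(y-z)\,d\rho$. Then
\[
\int e^{\theta y}V(y)\,dy
=\int_{s<t}e^{\theta z+\theta^2(t-s)/2}\,d\rho
=-\int_{s\ge t}e^{\theta z+\theta^2(t-s)/2}\,d\rho .
\]
Use the middle expression when $\operatorname{Re}\theta^2\le0$, and the last one
otherwise. In both cases the modulus is at most
$\|\rho\|\,e^{C|\operatorname{Re}\theta|}$. By the Paley--Wiener--Schwartz
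theorem, $V$ vanishes outside $[-C,C]$. This is an elementary case of backward
uniqueness for the heat equation \citep{ESS2003}. For a known bound, the same
transform is studied by \citet{CFH2023}.

The function $V$ is real analytic on $y>\max(b(t),\tilde b(t))$, because such
points $(t,y)$ lie off the support of $\rho$. So it vanishes on this entire
half-line. The same holds on $y<\min(a(t),\tilde a(t))$. Differentiate in $y$,
and combine the identities for $\sigma$ and $z\,\sigma$. On both half-lines,
\begin{equation}
\int_{s<t}k(t-s,\,y-z)\,d\sigma=0,\qquad k(r,u)=\frac{u^2}{r}\,p_r(u).
\label{eq:volterra}
\end{equation}

\emph{Propagation.} Equation (\ref{eq:volterra}) involves only the past, like the
Volterra equations of first passage theory \citep{Peskir2002}.
Appendix~\ref{app:local} deduces from it that bounds which agree on $[0,t_0]$,
with $t_0\ge0$ before both horizons, also agree slightly beyond $t_0$. Since they
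agree at time $0$, they agree up to the smaller horizon.

If $t^*<\tilde t^*$, then $T=\min(\tilde T,t^*)$ and
$\Prob_\theta(\tilde T>t^*)>0$, which contradicts $\cR=\tilde\cR$. So the
horizons are equal. If the bounds meet, $\kappa$ is their common final value,
and the two response rules coincide.
\end{proof}

\subsubsection{Recovering the whole model from the identification task}

\begin{theorem}
\label{th:full}
Let two observers use diffusions to bound, and have the same $\psi$ and $\tau$ on
$X$. Then they have the same $\Fc$, mean non-decision time and horizon and, up to
a tilt, the same bounds and criterion. In particular, the joint law of response
and decision time is the same at every stimulus.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:acc}, after a tilt, $\tilde\theta=\alpha\theta$ with
$\alpha>0$. So $\Gamma(\theta)=\tilde\Gamma(\alpha\theta)$ on an interval, hence
everywhere. By (\ref{eq:wald}), the non-decision times agree and
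$\tilde a(0)=\alpha\,a(0)$.

Errors scale in the opposite way. Write $a_0=a(0)<0$. We claim that
\begin{equation}
\theta^{-1}\ln\big(1-\Psi(\theta)\big)\longrightarrow 2a_0
\qquad(\theta\to+\infty).
\label{eq:err}
\end{equation}
For $K$ large enough, response 1 requires $Y$ to meet the line $a_0+Kt$. For
$\theta>K$ this has probability $e^{2a_0(\theta-K)}$. Conversely, let $I$ be the
interval of length $\theta^{-2}$ starting at $|a_0|/\theta$. By
Lemma~\ref{lem:density} of Appendix~\ref{app:density}, for large $\theta$,
\[
1-\Psi(\theta)\ge c\int_I e^{\theta a(s)-\theta^2s/2}\,
s^{-3/2}e^{-a_0^2/(2s)}\,ds\ge c\,\theta^{-1/2}e^{2a_0\theta}.
\]
This proves (\ref{eq:err}), which gives $a(0)=\alpha\,\tilde a(0)$. Hence
$\alpha=1$, and Theorem~\ref{th:asn} applies. Finally, $\Psi$ is strictly
decreasing in $\kappa\in[a(t^*),b(t^*)]$, so the criteria agree.
\end{proof}

\subsubsection{What a single stimulus tells}

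We now consider an unbiased observer with collapsing bounds: $a=-b$, where $b$ is
continuous and non-increasing, and $\kappa=0$. In this subsection the horizon may
be infinite. Suppose that $X$ contains the category boundary $x_f$, defined by
$\psi(x_f)=1/2$. By symmetry $\theta(x_f)=0$, so that
$\theta(x)=\int_{x_f}^x\sqrt{\Fc}$. Write $\tau_d=\tau-\tau_{nd}$ for the mean
decision time.

\begin{theorem}
\label{th:bracket}
For symmetric non-increasing bounds and every stimulus $x$,
\begin{equation}
\frac{2\psi(x)-1}{2\,\tau_d(x)}\,\ln\frac{\psi(x)}{1-\psi(x)}
\ \le\ \Big(\int_{x_f}^x\sqrt{\Fc}\Big)^2
\ \le\ \frac{\Phi^{-1}(\psi(x))^2}{\tau_d(x)} .
\label{eq:bracket}
\end{equation}
At the category boundary,
\begin{equation}
4\,\psi'(x_f)^2\ \le\ \tau_d(x_f)\,\Fc(x_f)\ \le\ 2\pi\,\psi'(x_f)^2 .
\label{eq:boundary}
\end{equation}
Each of these inequalities is sharp.
\end{theorem}

The lower bounds are classical \citep{Wald1947}. The upper bounds are new, to
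our knowledge. They say that every such collapsing bound is, on average, at
least as fast as the fixed-duration rule of the same accuracy.

\begin{proof}
Take $\theta=\theta(x)>0$, the other sign being symmetric. Up to time $T$, the
relative entropy of $\Prob_\theta$ with respect to $\Prob_{-\theta}$ is
$2\theta^2\tau_d$. It is at least the relative entropy of the responses, which is
$(2\psi-1)\ln\frac{\psi}{1-\psi}$. This is the lower bound.

For the upper bound we compare occupation densities, as is customary for the
barriers of \citet{Root1969}. Put $\lambda=\theta^2/2$, and define $s$ by
$\Phi(\theta\sqrt s)=\psi$. We must show that $\tau_d\le s$. Let $q(t,\cdot)$ be
the density of $Y_t$ on $\{T>t\}$ under $\Prob_0$, and set
\[
\ell(y)=\int_0^\infty e^{-\lambda t}q(t,y)\,dt,\qquad
\ell_r(y)=\int_0^r e^{-\lambda t}p_t(y)\,dt .
\]
By change of measure, $\tau_d=\int e^{\theta y}\ell(y)\,dy$ and
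$s=\int e^{\theta y}\ell_s(y)\,dy$. It is thus enough to prove $\ell\le\ell_s$.

Symmetry and the It\^o--Tanaka formula give
\[
2\psi-1=\E_0\big[e^{-\lambda T}\sinh(\theta|Y_T|)\big]=\theta\,\ell(0).
\]
The same computation for the fixed duration $s$ gives
$2\psi-1=\theta\,\ell_s(0)$. Hence $\ell(0)=\ell_s(0)$.

Let $y^*=b(s)$, with $y^*=0$ if $s\ge t^*$. For $|y|\ge y^*$, the density
$q(t,y)$ vanishes after time $s$ and is at most $p_t(y)$ before. So
$\ell(y)\le\ell_s(y)$ there. For $|y|<y^*$, the strong Markov property gives
\[
\ell(y)-\ell_s(y)=\int_s^\infty e^{-\lambda t}q(t,y)\,dt
-\E_0\big[e^{-\lambda T}\ell_{s-T}(y-Y_T)\,;\,T<s\big].
\]
Both terms are even in $y$. The integral is non-increasing in $|y|$. Indeed,
$q(t,y)/p_t(y)$ is the probability that a Brownian bridge ending at $y$ lies in a
symmetric convex set of paths, and the inequality of \citet{Anderson1955}
applies. The expectation is convex on $(-y^*,y^*)$. Indeed, $|Y_T|\ge y^*$ on
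$\{T<s\}$, and
$\frac12\ell_r''=\lambda\ell_r+e^{-\lambda r}p_r\ge0$ away from $0$. Being even
and convex, the expectation is non-decreasing in $|y|$. So $\ell-\ell_s$ is
non-increasing on $[0,y^*)$ and vanishes at $0$. This proves $\ell\le\ell_s$.

Dividing (\ref{eq:bracket}) by $(x-x_f)^2$ and letting $x\to x_f$ gives
(\ref{eq:boundary}). Constant bounds $\pm\gamma$ without horizon have
$2\psi-1=\tanh\gamma\theta$ and $\tau_d=(\gamma/\theta)\tanh\gamma\theta$, and
attain the lower bounds. With a fixed horizon and $\gamma\to\infty$, they tend to
the fixed-duration rule and approach the upper bounds.
\end{proof}

\noindent\textit{Illustration.}
\citet{DEW2026} proved that the ratio between the two ends of (\ref{eq:bracket})
grows from $\pi/2$ to $4$ as $\psi$ goes from $1/2$ to $1$. The cumulated
discriminability $|\theta(x)|$ is therefore known within a factor of about $1.25$
near the boundary, $1.37$ at $\psi=0.9$, and $2$ everywhere.

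This gives a test of categorical perception that needs no discrimination task.
As a hypothetical example, let $\psi=0.9$ and $\tau_d=0.4$~s one step from the
boundary, and $\psi=0.99$ and $\tau_d=0.3$~s three steps from it. The mean of
$\sqrt{\Fc}$ is then at least $1.48$ over the first step, and at most $1.39$ over
the next two. Discrimination is better near the boundary, whatever the shape of
the collapse.

\section{Discussion}
\label{sec:discussion}

\subsection{Code or decoder}

Consider again a native speaker and a second-language learner with the same
identification curve. If the mechanism is unknown, this curve alone is compatible
with a dense set of discrimination profiles. This follows from the construction
for Theorem~\ref{th:main}(b), with a constant reaction time. Reaction times
change the situation. Suppose that one of the two listeners uses an accumulator,
and that their discrimination profiles are not proportional. By
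Corollary~\ref{cor:acc}, their mean reaction time curves must differ. They differ
by more than an additive constant, since a delay is part of a mechanism. Within
our model, no training of the decoder exactly imitates a reshaping of the code.

\subsection{Scope and limits}

Theorems~\ref{th:main}--\ref{th:full} concern exact curves on an interval. They
rely on analytic continuation and give no rate of estimation. Over all
mechanisms, no stability is possible. Any data are uniformly close to data for
which $\tau$ is a polynomial in $\psi$, and our construction realizes those with
a dense set of profiles. Estimation from noisy data thus needs a restricted class
of mechanisms. Theorem~\ref{th:bracket} treats one such class, given the mean
non-decision time.

The first three theorems also need a finite horizon. They cover constant bounds
with a deadline, however remote. Constant bounds without a deadline are covered
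only by Theorem~\ref{th:bracket}. For constant $\Fc$, the exact reaction time
formula of \citet{BGN2012} for Gaussian categories is the equality case of its
lower bound. We do not know whether Theorem~\ref{th:full} holds for an infinite
horizon.

Finally, what is recovered is the Fisher information of the signal that reaches
the decision stage. It equals that of the population when the read-out is
efficient. Stimulus-dependent variance, several streams of evidence and finite
spiking populations are not covered.

\subsection{Concluding remarks}

For a one-dimensional Brownian signal read during a bounded time, the link
between discrimination and reaction times does not depend on a particular
decision rule. Outside an explicit exceptional class, identification and mean
reaction time determine the perceptual scale up to its origin and unit. For
diffusions to bound they determine the unit and the bounds as well. The
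inequalities (\ref{eq:bracket}) and (\ref{eq:boundary}) contain no parameter of
the bounds. They can be confronted with individual data whenever discrimination,
identification and decision times are measured on the same continuum.

\appendix

\section{Exit time densities}
\label{app:density}

For a diffusion to bound and $s<t^*$, let $Q_+(s)$ and $Q_-(s)$ be the
$\Prob_0$-probabilities of having stopped by time $s$ at the upper and at the
lower bound. Set
\[
m_+(s)=s^{-3/2}e^{-b(0)^2/(2s)},\qquad m_-(s)=s^{-3/2}e^{-a(0)^2/(2s)} .
\]

\begin{lemma}
\label{lem:density}
For each $t_1<t^*$, the functions $Q_\pm$ have densities that lie between
$c\,m_\pm$ and $C\,m_\pm$ on $(0,t_1]$.
\end{lemma}

\begin{proof}
We treat $Q_+$. Let $L$ be a Lipschitz constant of the bounds on an interval
slightly larger than $[0,t_1]$. Let $q(t,\cdot)$ be the density of $Y_t$ on
$\{T>t\}$. We first show that, for some $u_0>0$,
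\begin{equation}
c\,u\,m_+(t)\le q(t,b(t)-u)\le C\,u\,m_+(t)
\qquad(0<u\le u_0t,\ t\le t_1).
\label{eq:hopf}
\end{equation}
In this range, $p_t(b(t)-u)$ is comparable to $t\,m_+(t)$. So we must show that
the bridge from $(0,0)$ to $(t,b(t)-u)$ stays between the bounds with probability
comparable to $u/t$. Recall that a bridge of duration $t$ stays below a line, at
distances $d_0$ and $d_1$ above its ends, with probability $1-e^{-2d_0d_1/t}$.
The line $s\mapsto b(t)+L(t-s)$ lies above $b$, which gives the upper estimate.

For the lower estimate, choose $\epsilon>0$ such that, with positive probability,
$Y$ stays between the bounds and at distance at least $4\epsilon$ from both during
$[0,t_1]$. Let $r_0$ be small, depending on $\epsilon$ and $L$, and suppose first
that $t\le r_0$. The line $s\mapsto b(t)-L(t-s)$ lies below $b$ and starts at a
height $d_0\ge2\epsilon$. The bridge stays below it with probability at least
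$cu/t$. Given this event, the distance to the line is a three-dimensional Bessel
bridge from $d_0$ to $u$, and $u\le d_0$ if $u_0$ is small. This distance stays
below $d_0+\epsilon$ with probability at least $1/2$ if $r_0$ is small. In that
case $Y\ge-\epsilon>a$ throughout.

If $t>r_0$, apply the Markov property at time $t-r_0$. With probability bounded
below, the path has survived and is at distance at least $4\epsilon$ from both
bounds. The preceding argument, started from there, gives
$q(t,b(t)-u)\ge cu$. This proves (\ref{eq:hopf}).

Now $Q_+(t+h)-Q_+(t)=\int_0^\infty q(t,b(t)-u)\,\pi_h(u)\,du$, where $\pi_h(u)$
is the probability of stopping at the upper bound within a further time $h$. As
$h\to0$, the values $u>u_0t$ and the paths that cross to the lower bound
contribute $o(h)$. Up to these, $\pi_h(u)$ lies between the two quantities
$2\Phi(-(u\pm Lh)/\sqrt h)$. For either sign,
\[
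\frac1h\int_0^\infty 2u\,\Phi\Big(-\frac{u\pm Lh}{\sqrt h}\Big)\,du
\longrightarrow\frac12 .
\]
So the right Dini derivatives of the continuous function $Q_+$ lie between
$c\,m_+$ and $C\,m_+$, which proves the lemma.
\end{proof}

\section{Propagation of the equality of the bounds}
\label{app:local}

We complete the proof of Theorem~\ref{th:asn}. Suppose that the bounds agree on
$[0,t_0]$, with $t_0$ before both horizons. Fix $t_1>t_0$, also before both
horizons, such that on $[0,t_1]$ the four bounds are $L$-Lipschitz and
$\min(b,\tilde b)-\max(a,\tilde a)\ge d>0$. The weights $m_\pm$ are the same for
the two observers. For $t_0<t\le t_1$, put
\[
e=|b-\tilde b|\,m_++|a-\tilde a|\,m_-,\qquad
E(t)=\sup_{s\le t}e(s),\qquad \Delta(t)=\sqrt{t-t_0}\;E(t).
\]
We show that $e(t)\le C\Delta(t)$ for $t$ close to $t_0$, with $C$ independent of
$t$. Then $E(t)\le C\sqrt{t-t_0}\,E(t)$, which forces $E(t)=0$ for $t$ close to
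$t_0$, as required.

\medskip\noindent\textit{Exit probabilities.}
Run both observers on the same path. Suppose that the first to stop does so at
time $u<s\le t$, at its upper bound, and let $\delta=|b(u)-\tilde b(u)|$. The
other one stops at its own upper bound by time $s$, unless the process
$r\mapsto Y_{u+r}-Y_u-Lr$ reaches $-d$ before $\delta$, or fails to reach
$\delta$ within time $s-u$. These events have probability at most
$C\delta(s-u)^{-1/2}$. The same holds at the lower bounds. By
Lemma~\ref{lem:density},
\begin{equation}
|Q_\pm(s)-\tilde Q_\pm(s)|\le C\int_0^s\frac{e(u)}{\sqrt{s-u}}\,du
\le C\Delta(t)\qquad(s\le t).
\label{eq:dQ}
\end{equation}

\noindent\textit{The kernel.}
For $0<r\le t_1$ we have $0\le k(r,u)\le Cr^{-1/2}$. The first derivatives of $k$
are bounded outside any neighborhood of $(0,0)$. Moreover,
\begin{equation}
k\le C\sqrt r,\qquad |\partial_rk|+|\partial_uk|\le Cr^{-1/2}
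\qquad\text{if }|u|\le(L+1)r .
\label{eq:kern}
\end{equation}
It follows that, for $|u|\le Lr$ and every real $v$,
\begin{equation}
k(r,u+v)-k(r,u)\ge-C|v|\,r^{-1/2}.
\label{eq:oneside}
\end{equation}
Indeed, if $|v|\le r$ we use the derivative bound. If $|v|>r$ we use
$k(r,u+v)\ge0$ and $k(r,u)\le C\sqrt r$.

\medskip\noindent\textit{The identity at the outer bound.}
Suppose that $\delta=b(t)-\tilde b(t)>0$. By dominated convergence,
(\ref{eq:volterra}) still holds at $y=b(t)$. For any of the four bounds $\zeta$,
write $k_\zeta(s)=k(t-s,\,b(t)-\zeta(s))$. The identity becomes
\begin{multline}
\int_0^t(k_{\tilde b}-k_b)\,d\tilde Q_+
=\int_0^tk_b\,d(Q_+-\tilde Q_+)\\
+\int_0^tk_a\,d(Q_--\tilde Q_-)
+\int_0^t(k_a-k_{\tilde a})\,d\tilde Q_- .
\label{eq:split}
\end{multline}

Consider the right side. By (\ref{eq:kern}), $|k_b'(s)|\le C(t-s)^{-1/2}$ almost
everywhere. For $z$ between $a(s)$ and $\tilde a(s)$ we have
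$b(t)-z\ge d-L(t-s)$, so $(t-s,\,b(t)-z)$ stays away from $(0,0)$. Hence
$|k_a'|\le C$ and $|k_a-k_{\tilde a}|\le C|a-\tilde a|$. Both $k_a$ and $k_b$
vanish as $s\to t$. Integration by parts, (\ref{eq:dQ}) and
Lemma~\ref{lem:density} show that the right side of (\ref{eq:split}) is at most
$C\Delta(t)$.

Consider the left side. Since $\delta\le2L(t-t_0)$, we may assume that $\delta$
is small. Take first the times $s$ with $\delta^2\le t-s\le2\delta^2$. There
$b(t)-\tilde b(s)$ lies in $[\delta/2,3\delta/2]$, so
$k_{\tilde b}\ge c/\delta$, while $k_b\le C\delta$. Also $s\ge t/2$ and
$t-s\le8L^2t^2$, so $m_+(s)\ge c\,m_+(t)$. By Lemma~\ref{lem:density}, these times
contribute at least $c\,\delta\,m_+(t)$. By (\ref{eq:oneside}), the remaining
times contribute at least $-C\int_0^te(s)(t-s)^{-1/2}ds\ge-C\Delta(t)$.

Thus $\delta\,m_+(t)\le C\Delta(t)$. Exchanging the observers covers the case
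$b(t)<\tilde b(t)$, and reflecting $Y$ covers the lower bounds. Hence
$e(t)\le C\Delta(t)$. \qed

\end{document}
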